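# The Optimal Distortion of Nonlinear Oblivious ℓ₂-Subspace Embeddings, With Application to Preconditioning and Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magdon-Ismail and Gittens embed $A\in\mathbb R^{n\times d}$ by applying a nonlinear map to an oblivious sketch $\Pi^TA\in\mathbb R^{r\times d}$. Their map lowers the dimension and leaves the distortion unchanged. We ask whether a nonlinear map can also lower the distortion, and we find the exact optimum over all oblivious sketches and all maps. For $r/d\to1+c$ and $n\gg d$, it is a number $\kappa_*(c)$ given by one scalar differential equation. For every $c$ it is below the Marchenko–Pastur distortion, which is the limit for linear embeddings. (i) As $c\to0$,
$$\kappa_*(c)\sim 2(1+\sqrt2)^{\sqrt2}\,c^{-1/2},$$
whereas linear embeddings have distortion $\sim4/c$. (ii) As $c\to\infty$, nonlinearity is worth exactly $d/3$ additional rows. The optimum is attained by a sparse sketch, a QR factorization and a fixed diagonal rescaling. We also give bounds of matching order for every $r\ge d$. In particular, a square sketch gives distortion $\Theta(\sqrt d)$.

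## 1 Introduction

A subspace embedding replaces a tall matrix $A\in\mathbb R^{n\times d}$ by a small matrix $\tilde A$ with nearly the same geometry. Its quality is measured by the distortion
$$\kappa(\tilde A,A)=\frac{\max_{x\ne0}\|\tilde Ax\|/\|Ax\|}{\min_{x\ne0}\|\tilde Ax\|/\|Ax\|}.$$
After scaling, $\|\tilde Ax\|^2=(1\pm\varepsilon)\|Ax\|^2$ with $\kappa^2=(1+\varepsilon)/(1-\varepsilon)$. In streaming and distributed computation, $\tilde A$ must be computed from a sketch $\Pi^TA$, where $\Pi\in\mathbb R^{n\times r}$ is drawn without looking at $A$. Memory or communication fixes $r$, say $r\approx(1+c)d$. The standard choices perform as follows.

- *Gaussian sketch, $\tilde A=\Pi^TA$.* The distortion has order $r/(r-d+1)$ [4] and converges to the Marchenko–Pastur value
$$\kappa_{\rm lin}(c)=\frac{\sqrt{1+c}+1}{\sqrt{1+c}-1}.$$
For $n\gg d$, no linear oblivious embedding does better (Section 6.3).
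- *Sparse sketch, $\tilde A=\Pi^TA$.* Polylogarithmically many nonzeros in each row of $\Pi$ suffice to imitate the Gaussian spectrum [3, 5].
- *Fixed dimension embedding, $\tilde A=(A^T\Pi\Pi^TA)^{1/2}$.* This nonlinear embedding of Magdon-Ismail and Gittens [17] has only $d$ rows. Its distortion equals that of $\Pi^TA$.

The paper [17] shows that downstream tasks do not need $\tilde A$ to be linear in $A$. Once linearity is dropped, the matrix square root is one choice among many. *Which function of the sketch has the least distortion, and what is that distortion?*

There is room to improve. Factor the sketch as $\Pi^TA=QR$. Row $i$ of $R$ describes what is left after $i-1$ columns have been fitted to only $r$ observations, so the last rows of $R$ are systematically too short. For a Gaussian sketch, the law of this error does not depend on $A$. It can therefore be corrected by
$$\tilde A=DR,\qquad D\text{ a fixed diagonal matrix.}\tag{1}$$
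James and Stein [13] used estimators of this form for covariance matrices under entropy loss, which averages over the eigenvalues. Distortion depends on the two extreme eigenvalues, and calls for different weights and a different analysis.

Our contribution is to find the best $D$ and its exact distortion, and to show that no other sketch or decoder does better. Like the embedding of [17], the matrix (1) is $d\times d$.

### 1.1 Notation

Throughout, $A$ has full column rank and $2\le d\le r\le n$. Norms are Euclidean or spectral, and $\operatorname{cond}(M)$ is the ratio of the extreme singular values of $M$. Triangular factors have positive diagonal. We write $M\prec M'$ if $M'-M$ is positive and invertible. Reciprocals and inequalities of vectors are entrywise.

A *scheme* is a distribution over $\Pi\in\mathbb R^{n\times r}$ together with a measurable, possibly randomized, map $(\Pi,\Pi^TA)\mapsto\tilde A$. Neither its running time nor the number of rows of $\tilde A$ is restricted.

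A *Gaussian* matrix has independent $N(0,1)$ entries. A *$\zeta$-sparse* $\Pi$ has independent rows, each a sum of $\zeta$ independent vectors $\pm\sqrt{r/\zeta}\,e_j$ with uniform sign and uniform $j\in[r]$.

## 2 Our Results

### 2.1 The Optimal Oblivious ℓ₂-Subspace Embedding

For $c>0$, let $t(y)$ solve
$$y\,\frac{dt}{dy}=t+\frac{2(1-t^2)(1-ty)}{t+y},\qquad t(y_0)=\frac1{y_0},\qquad y_0=\left(\frac{\sqrt{c+2}+1}{\sqrt{c+2}-1}\right)^{1/2}.\tag{2}$$
Define $\kappa_*(c)$ as the first $y>y_0$ at which $t(y)=1$. Lemma 5.4 shows that it exists.

**Theorem 2.1 (Exact Optimal Distortion).** *Fix $c>0$, and let $d\to\infty$ with $r/d\to1+c$.*

*(i) There is a continuous function $\Lambda_*:[0,1]\to(0,\infty)$, depending only on $c$, with the following property. Use (1) with $D_{ii}^{-2}=d\,\Lambda_*\big(\frac{d+1-i}d\big)$, where $\Pi$ is Gaussian, or $\zeta$-sparse with $\zeta/\ln^4d\to\infty$. For each $\eta>0$, with probability $1-o(1)$ uniformly in $n$ and $A$,*
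$$(1-\eta)\|Ax\|\le\|\tilde Ax\|\le(\kappa_*(c)+\eta)\|Ax\|\qquad\text{for all }x\in\mathbb R^d.$$

*(ii) If $n/d\to\infty$ and $\kappa<\kappa_*(c)$, then every sequence of schemes satisfies*
$$\inf_A\mathbb P[\kappa(\tilde A,A)\le\kappa]\to0.$$

**Comments.** The function $\Lambda_*$ comes from the explicit initial value problem (7). With a sparse sketch, the running time is $O(\zeta\operatorname{nnz}(A)+rd^2)$, of which the rescaling takes $O(d^2)$. Part (ii) allows the decoder to know $\Pi$ and to use unlimited computation.

**Theorem 2.2 (The Gain from Nonlinearity).**

*(i) $\kappa_*(c)<\kappa_{\rm lin}(c)$ for every $c>0$.*

*(ii) As $c\to0$, $\ \sqrt c\,\kappa_*(c)\to2(1+\sqrt2)^{\sqrt2}\approx6.96$.*

*(iii) As $c\to\infty$, $\ \kappa_*(c)=\kappa_{\rm lin}\big(c+\frac13+O(c^{-1/2})\big)$.*

**Comments.** To reach a large distortion $\kappa$, a linear embedding needs $r-d\sim4d/\kappa$ extra rows. The optimal embedding needs about $48.4\,d/\kappa^2$.

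For small $\varepsilon$, the required ratio $r/d$ falls from $4/\varepsilon^2-2+o(1)$ to $4/\varepsilon^2-7/3+o(1)$. So the gain is large only when rows are scarce, and no decoder can improve the leading constant $4$.

The next theorem covers finite sizes, including $r=d$, with weights in closed form.

**Theorem 2.3 (Every Sketch Size).** *Let $m=r-d+1$.*

*(i) Use (1) with Gaussian $\Pi$ and $D_{ii}=m^{1/4}(r-i+1)^{-3/4}$. For $u\ge2$, with probability at least $1-2u^{-m}$,*
$$\frac1{2eu}\sqrt{\frac mr}\,\|Ax\|\le\|\tilde Ax\|\le\big(4+\sqrt{2\ln u}\big)\|Ax\|\qquad\text{for all }x\in\mathbb R^d.$$

*(ii) If $n\ge16d$, every scheme satisfies, with independent $\chi^2$ variables,*
$$\inf_A\mathbb P[\kappa(\tilde A,A)\le\kappa]\le\mathbb P\Big[1+\frac{\chi^2_{d-1}}{\chi^2_{m+1}}\le9\kappa^2\Big]+2e^{-n/32}.$$

**Comments.** At constant success probability, the optimal distortion is thus $\Theta\big(\sqrt{r/(r-d+1)}\big)$. This is the square root of the distortion that the embedding of [17] obtains from the same Gaussian sketch.

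### 2.2 ℓ₂-Applications

**Preconditioning.** The matrix $\tilde A$ is triangular and $\operatorname{cond}(A\tilde A^{-1})=\kappa(\tilde A,A)$. After $j$ steps, conjugate gradients for least squares multiplies the squared prediction error by at most $4\big(\frac{\kappa-1}{\kappa+1}\big)^{2j}$. With $\kappa_{\rm lin}$, this gives the familiar rate $d/r$ per step [14, 18]. Our preconditioner has a strictly smaller rate, with the same sketch and the same cost per step. For small $c$, the iteration bound for accuracy $\delta$ improves from $O(c^{-1}\ln\frac1\delta)$ to $O(c^{-1/2}\ln\frac1\delta)$.

**Constrained, regularized regression.** Following [17], embed $[A,-b]$ and minimize $\|\tilde Ax-\tilde b\|^2+\Phi(x)$ over any domain, with any $\Phi\ge0$. For $r>d$, Theorem 2.3 and the sandwich argument of [17] give approximation factor $O(r/(r-d))$ with probability $0.9$. This is the order that Gaussian sketch-and-solve attains for unconstrained least squares [8].

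## 3 Related Work

**Related work on sketching.** Linear oblivious embeddings need $\Omega(d/\varepsilon^2)$ rows [19], and very sparse matrices attain this order [5, 12]. Li and Woodruff [16] prove a lower bound of the same order for arbitrary decoders. These results do not determine the optimal distortion at a given $r/d$, and they do not separate linear from nonlinear embeddings. Epperly and Webber [8] identify optimal embeddings for sketch-and-solve and low-rank approximation. Theorem 2.3(ii) is essentially a lower bound for one regression problem, in the spirit of [21].

**Related work on covariance estimation.** The form (1), and the Hunt–Stein argument that reduces minimax problems to triangularly equivariant rules, are classical [2, 7, 13]. Donoho and Ghorbani [6] study condition number loss for spiked covariance matrices. Here the covariance is arbitrary. Our proof also shows that $\kappa_*(c)^2$ is the asymptotic minimax condition number loss for $(1+c)d$ Gaussian samples. To our knowledge, neither this value nor its order as $c\to0$ was known.

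**Related work on random matrices.** We use the intrinsic freeness theorem of [1] and the universality theorem of [3]. The latter was applied to sparse embeddings in [5]. The passage between triangular and staircase Gaussian matrices appears in work on Muttalib–Borodin ensembles [9]. Lemma 5.3 is a version of the edge formulas of Lehner [15] and of Parmaksiz and van Handel [20], and we include a proof. The main new step is to optimize both edges at once, which we do by constructing an exact primal–dual solution (Lemmas 5.4 and 5.5).

## 4 Numerical Demonstration

Two distinct weights already give much of the gain. The table lists limiting distortions.

| $r/d$ | Embedding of [17] | Two-weight rule | Its distortion | $\kappa_*$ |
|---|---|---|---|---|
| $2$ | $5.83$ | last half of the rows of $R$ times $\sqrt2$ | $\le\sqrt{28}<5.30$ | $\approx5.0$ |
| $1.1$ | $41.98$ | last fifth of the rows of $R$ times $\sqrt6$ | $\le\sqrt{594}<24.4$ | $\approx19$ |

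The last column is a rough numerical solution of (2) and is not used in any proof. The two-weight bounds are certified in Section 5.5.

## 5 Proofs: The Optimal Embedding

### 5.1 Preliminary Tools

**Bartlett decomposition.** An $r\times d$ Gaussian matrix factors as $QT$, with $Q$ independent of the upper triangular matrix $T$. The entries of $T$ are independent, with $T_{ii}\sim\chi_{r-i+1}$ and $T_{ij}\sim N(0,1)$ for $i<j$. We reserve the letter $T$ for this matrix.

Write $A=UB$ with $U$ orthonormal and $B$ upper triangular. For Gaussian $\Pi$ we then have $R=TB$. So the extreme values of $\|\tilde Ax\|/\|Ax\|$ in (1) are the extreme singular values of $DT$.

**Spectra of random matrices.** For a random symmetric $N\times N$ matrix $H$, put $\sigma^2=\|\mathbb E(H-\mathbb EH)^2\|$. Let $v^2$ be the norm of the covariance matrix of its entries. Below, $d_{\rm H}$ is Hausdorff distance, $K$ is a universal constant, and the $s_i$ are free standard semicircular elements with trace $\tau$.

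**(F)** [1] If $H=H_0+\sum g_iH_i$ with independent standard Gaussians $g_i$, and $H_{\rm free}=H_0\otimes1+\sum H_i\otimes s_i$, then
$$\mathbb P\big[d_{\rm H}(\operatorname{sp}H,\operatorname{sp}H_{\rm free})>K(\sqrt{\sigma v}\ln^{3/4}N+vu)\big]\le e^{-u^2}.$$

**(U)** [3] Suppose $H-\mathbb EH$ is a sum of independent centered symmetric matrices of norm at most $\rho$. If $H'$ is Gaussian with the same mean and covariance, then
$$\mathbb P\big[d_{\rm H}(\operatorname{sp}H,\operatorname{sp}H')>K(v\sqrt u+\rho^{1/3}\sigma^{2/3}u^{2/3}+\rho u)\big]\le Ne^{-u}.$$

**(D)** [10, 15] If $H_{\rm free}$ is invertible, then $\mathcal G=(\mathrm{id}\otimes\tau)H_{\rm free}^{-1}$ satisfies the Dyson equation $\big(H_0-\sum H_i\mathcal GH_i\big)\mathcal G=I$.

We use (F) and (U) through the following consequence of the Schur complement formula. The positive part of the spectrum of $\left(\begin{smallmatrix}I&M\\M^*&-I\end{smallmatrix}\right)$ is $\{\sqrt{1+\lambda}:\lambda\in\operatorname{sp}MM^*\}$.

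### 5.2 From Arbitrary Schemes to a Staircase Matrix

**Lemma 5.1 (Hunt–Stein Reduction).** *Let $G$ be an $n\times d$ Gaussian matrix. For every scheme and all $\kappa,b\ge1$,*
$$\inf_A\mathbb P[\kappa(\tilde A,A)\le\kappa]\le\sup_C\mathbb P[\operatorname{cond}(CT)\le b\kappa]+\mathbb P[\operatorname{cond}(G)>b],$$
*where $C$ ranges over fixed invertible upper triangular matrices.*

*Proof.* The upper triangular matrices with positive diagonal form a solvable, hence amenable, group. Fix $\eta>0$ and a compact subset $\mathcal K$ of this group with $\mathbb P[T\in\mathcal K]\ge1-\eta$. By Reiter's property [2], there is a random group element $B$ such that $T_0B$ and $B$ are within total variation distance $\eta$ for all $T_0\in\mathcal K$.

Take $A=GB$, with $G$, $B$ and the scheme independent. Write $\Pi=\Pi_0J$, where $\Pi_0$ has $r$ orthonormal columns. The matrix $\Pi_0^TG=QT$ is Gaussian and independent of the scheme. The output $\tilde A$ is a function of $TB$, $Q$ and the scheme's randomness. So is $C=\tilde A(TB)^{-1}$, and
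$$\operatorname{cond}(CT)=\operatorname{cond}(\tilde AB^{-1})\le\kappa(\tilde A,A)\operatorname{cond}(G).$$
The pair $(T,TB)$ is within total variation distance $2\eta$ of the independent pair $(T,B)$. At a cost of $2\eta$ in probability, we may therefore treat $C$ as independent of $T$. Condition on $C$, replace it by its triangular factor, and let $\eta\to0$. ∎

For the rest of Section 5, number the rows of $T$ from the bottom, $k=d+1-i$. Let $X$ be the $d\times(r+d-1)$ matrix whose $k$th row has independent $N(0,1)$ entries in its first
$$n_k=r-d+2k-1$$
positions and zeros elsewhere.

**Lemma 5.2 (Staircase).** *$TT^T$ and $XX^T$ have the same distribution.*

*Proof.* Apply Gram–Schmidt to the rows of $X$. The first $k-1$ rows lie in $\mathbb R^{n_k}$. Given them, row $k$ has $k-1$ independent Gaussian coefficients and an independent residual of length $\chi_{n_k-k+1}=\chi_{r-d+k}$. These are the entries of the $k$th row of $T$ from the bottom. ∎

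Put $S_{kj}=1/d$ for $j\le n_k$ and $S_{kj}=0$ otherwise. The free model of $X/\sqrt d$ is
$$\mathsf x=\sum_{k,j}\sqrt{S_{kj}}\;e_ke_j^T\otimes s_{kj}.$$
Apply (F) to the block matrix above with $M=CX/\sqrt d$, where $\|C\|=O(1)$ and $r=O(d)$. Here $\sigma=O(1)$ and $v=O(d^{-1/2})$, so
$$d_{\rm H}\big(\operatorname{sp}(CTT^TC^T/d),\ \operatorname{sp}(C\mathsf x\mathsf x^*C^T)\big)\to0\quad\text{in probability.}\tag{3}$$
We will also use that changing the signs of rows or columns does not change the distribution of $\mathsf x$.

### 5.3 Diagonal Bounds for the Staircase

Call $z\in\mathbb R^d$ *admissible* if $S^Tz<1$ and either $z>0$ or $z<0$. Define
$$\lambda(z)=\frac1z+S\,\frac1{1-S^Tz}.$$

**Lemma 5.3.** *(a) For admissible $z$, we have $\mathsf{xx}^*\preceq\operatorname{diag}\lambda(z)$ if $z>0$, and $\mathsf{xx}^*\succeq\operatorname{diag}\lambda(z)$ if $z<0$.*

*(b) Let $\Delta$ be diagonal. If $\mathsf{xx}^*\prec\Delta$, then $\Delta=\operatorname{diag}\lambda(z)$ for an admissible $z>0$. If $\Delta\prec\mathsf{xx}^*$, the same holds with $z<0$.*

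*Proof.* (a) Realize $s_{kj}=\ell_{kj}+\ell_{kj}^*$ on Fock space, where the $\ell_{kj}$ are isometries with orthogonal ranges. Then $\mathsf x^*=M+L^*$, where
$$M=\sum\sqrt{S_{kj}}\,e_je_k^T\otimes\ell_{kj},\qquad L=\sum\sqrt{S_{kj}}\,e_ke_j^T\otimes\ell_{kj}.$$
Let $\Theta=\operatorname{diag}(S^Tz)$. Orthogonality of the ranges gives
$$M^*(I-\Theta)^{-1}M=\operatorname{diag}\Big(S\frac1{1-S^Tz}\Big),\qquad L^*\operatorname{diag}(|z|)L=|\Theta|.$$
The second identity says that $\operatorname{diag}(|z|)^{1/2}L|\Theta|^{-1/2}$ is an isometry. Hence $L|\Theta|^{-1}L^*\preceq\operatorname{diag}(1/|z|)$.

For vectors $a,b$ and nonzero $\theta<1$, the quantity
$$\frac{\|a\|^2}{1-\theta}+\frac{\|b\|^2}\theta-\|a+b\|^2=\frac{\|\theta a-(1-\theta)b\|^2}{\theta(1-\theta)}$$
has the sign of $\theta$. Apply this in each coordinate $j$. For $z>0$ it gives
$$\mathsf{xx}^*\preceq M^*(I-\Theta)^{-1}M+L\Theta^{-1}L^*\preceq\operatorname{diag}\lambda(z).$$
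For $z<0$ both inequalities reverse.

(b) The operator $\mathcal H=\left(\begin{smallmatrix}\Delta&\mathsf x\\\mathsf x^*&I\end{smallmatrix}\right)$ is invertible. By sign symmetry, $(\mathrm{id}\otimes\tau)\mathcal H^{-1}$ is a diagonal matrix $\operatorname{diag}(z,z')$. Then (D) reads
$$1/z=\Delta\mathbf 1-Sz',\qquad 1/z'=1-S^Tz,$$
so $\Delta=\operatorname{diag}\lambda(z)$. The top left block of $\mathcal H^{-1}$ is $(\Delta-\mathsf{xx}^*)^{-1}$, which gives $z$ the stated sign. In the first case $\mathcal H\succ0$, so $z'>0$ and $S^Tz<1$. In the second case $S^Tz<1$ is automatic. ∎

A *profile* is a positive, continuous, piecewise $C^1$ function $Z$ on $[0,1]$ whose derivative has constant sign and is bounded away from zero. Set
$$\Lambda_Z(s)=\frac1{Z'(s)}+\frac c{Z(0)}+2\int_0^s\frac{du}{Z(u)}.\tag{4}$$
Note that $\Lambda_{aZ}=\Lambda_Z/a$.

An admissible $z$ corresponds to the piecewise linear profile with $Z(1)=1$ and slope $z_k$ on the cell $(\frac{k-1}d,\frac kd)$. In these terms,
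$$\lambda(z)_k=\frac1{z_k}+\frac{r-d+1}{d\,Z(0)}+\frac2d\sum_{l=1}^{k-1}\frac1{Z(l/d)}.\tag{5}$$
Since $1/Z$ is monotone, every $s$ in the $k$th cell satisfies
$$|\lambda(z)_k-\Lambda_Z(s)|\le\big(|r/d-1-c|+5/d\big)\max(1/Z).\tag{6}$$
It remains to find an increasing and a decreasing profile for which the functions (4) are as close as possible in ratio.

### 5.4 Solving the Variational Problem

Consider the following system in $s$, where $\omega=(\alpha+\beta)/p$:
$$f'=\frac\omega\alpha,\quad g'=-\frac\omega\beta,\quad(\alpha^2)'=\frac{2q}{f^2},\quad(\beta^2)'=\frac{2q}{g^2},\quad p'=\frac2g-\frac2f,\quad q'=-\omega^2.\tag{7}$$
The values at $s=0$ are
$$f=y_0^2,\quad g=1,\quad\alpha=\sqrt c/y_0^2,\quad\beta=\sqrt c,\quad p=c(1-y_0^{-2}),\quad q=1.$$
The functions $f,g$ will be the optimal profiles, and the density $\omega^2$ will certify their optimality.

**Lemma 5.4.** *The solution exists on $[0,1]$, with $f,g,\alpha,\beta,p>0$ and $q(1)=0$. Moreover $\Lambda_f=\Lambda_g>0$ and $f(1)/g(1)=\kappa_*(c)^2$.*

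*Proof.* **Two identities.** We have $(pq)'=qp'-\omega^2p$. By (7), both $qp'$ and $\omega^2p$ have derivative $2\omega(\alpha+\beta)'-\omega^2p'$. So $pq$ is affine.

Put $\delta=1-y_0^{-2}$. The definition of $y_0$ gives $1+y_0^{-2}=\delta\sqrt{c+2}$, and hence
$$(pq)'(0)=2\delta-(c+2)\delta=-p(0).$$
The function $\beta^2g-\alpha^2f$ also has derivative $qp'-\omega^2p$ and initial value $p(0)$. Therefore
$$\beta^2g-\alpha^2f=pq=p(0)(1-s).\tag{8}$$

**Existence.** As long as the solution exists and $s\le1$, we have $0\le q\le1$. So $f,\alpha,\beta,p$ increase and $g$ decreases. Since $\int\omega^2\le1$, the function $f$ is bounded.

By (8), $\alpha/\beta\le\sqrt{g/f}<1$. Hence $(pg)'=1-2g/f-\alpha/\beta$ is positive whenever $g/f<1/4$. If instead $g/f\ge1/4$, then $pg\ge p(0)/4$. So $pg\ge p(0)/4$ throughout, and
$$|(\ln g)'|=\frac{1+\alpha/\beta}{pg}\le\frac8{p(0)}.$$
Thus $g$ stays away from zero, $\alpha,\beta,p$ stay bounded, and the solution extends to $[0,1]$. By (8), $q(1)=0$.

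**The profiles agree.** We have $1/f'-1/g'=p$, and
$$p(s)=c\Big(\frac1{g(0)}-\frac1{f(0)}\Big)+2\int_0^s\Big(\frac1g-\frac1f\Big).$$
This is the statement $\Lambda_f=\Lambda_g$. Every term of $\Lambda_f$ is positive.

**Reduction to one equation.** Put $y=\sqrt{f/g}$ and $t=y\alpha/\beta$. Then $y(0)=y_0$ and $t(0)=1/y_0$. By (8), $1-t^2=pq/(\beta^2g)$, so $t<1$ for $s<1$ and $t=1$ at $s=1$. From (7),
$$2pg\,(\ln y)'=\frac{(t+y)(1+ty)}{ty^2},\qquad 2pg\,\Big(\ln\frac\alpha\beta\Big)'=\frac{2(1-t^2)(1-t^2y^2)}{t^2y^2}.$$
So $y$ is strictly increasing, and
$$\frac{d\ln t}{d\ln y}=1+\frac{2(1-t^2)(1-ty)}{t(t+y)}.\tag{9}$$
This is (2). Hence $y(1)=\kappa_*(c)$. ∎

Define $\Lambda_*=g(1)\Lambda_g$. Since $q(s)=\int_s^1\omega^2$ and $q(0)=1$, every profile satisfies
$$\mathcal F(Z):=\int_0^1\omega^2\Lambda_Z=\int_0^1\frac{\omega^2}{Z'}+\frac c{Z(0)}+\int_0^1\frac{2q}Z.$$
Put $\mu=\int_0^1\omega^2\Lambda_*>0$.

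**Lemma 5.5 (Certificate).** *Let $Z$ be a profile with $Z(1)=1$. If $Z$ increases, then $\mathcal F(Z)\ge\kappa_*^2\mu$, with equality only for $Z=f/f(1)$. If $Z$ decreases, then $\mathcal F(Z)\le\mu$, with equality only for $Z=g/g(1)$.*

*Proof.* Suppose $Z$ increases. Rescale it so that $Z(1)=f(1)$, and put $\psi=Z-f$. We must show $\mathcal F(Z)\ge\mathcal F(f)$. Bound each reciprocal in $\mathcal F$ from below by its tangent at $f$. By (7), this gives
$$\mathcal F(Z)-\mathcal F(f)\ge-\int_0^1\alpha^2\psi'-\alpha(0)^2\psi(0)-\int_0^1(\alpha^2)'\psi=-\alpha(1)^2\psi(1)=0.$$
By strict convexity, equality forces $\psi=0$.

Suppose $Z$ decreases. Rescale it so that $Z(1)=g(1)$. By Cauchy–Schwarz,
$$g(s)^2=\Big(g(1)+\int_s^1|g'|\Big)^2\le Z(s)\Big(g(1)+\int_s^1\frac{g'^2}{|Z'|}\Big).$$
Use this to bound $1/Z(s)$, and recall that $c/g(0)^2=\beta(0)^2$ and $2q/g^2=(\beta^2)'$. Exchanging the order of integration gives
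$$\frac c{Z(0)}+\int_0^1\frac{2q}Z\le\beta(1)^2g(1)+\int_0^1\frac{\beta^2g'^2}{|Z'|}=\beta(1)^2g(1)-\int_0^1\frac{\omega^2}{Z'}.$$
So $\mathcal F(Z)\le\beta(1)^2g(1)$. Equality holds for $Z=g$, and the equality case of Cauchy–Schwarz at $s=0$ shows that it holds for no other $Z$. ∎

### 5.5 Proof of Theorem 2.1: Exact Optimal Distortion

**Part (i), Gaussian sketches.** Interpolate $f/f(1)$ and $g/g(1)$ linearly between the points $k/d$. This gives admissible vectors $z^+>0$ and $z^-<0$. By (6) and Lemma 5.4, uniformly in $k$,
$$\lambda(z^+)_k=\kappa_*^2\Lambda_*(k/d)+o(1),\qquad\lambda(z^-)_k=\Lambda_*(k/d)+o(1).$$
Apply Lemma 5.3(a), and then (3) with $C=\sqrt d\,D$. With probability $1-o(1)$, the singular values of $DT$ lie in $[1-o(1),\kappa_*+o(1)]$.

The same argument proves the two-weight bounds of Section 4, with $d$ a multiple of $10$. Suppose $1/Z$ is piecewise linear, with values $\phi_0,\phi_1,1$ at $0,b,1$. Then $\Lambda_Z$ takes only the two values
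$$\Lambda_1=c\phi_0+\frac{b\phi_0^2}{\phi_0-\phi_1},\qquad\Lambda_2=\Lambda_1+\phi_1^2\Big(\frac{1-b}{\phi_1-1}-\frac b{\phi_0-\phi_1}\Big).$$
The following choices $(\phi_0,\phi_1)\mapsto(\Lambda_1,\Lambda_2)$ give ratios at most $28$ and $594$.

| $(c,b)$ | Increasing profile | Decreasing profile |
|---|---|---|
| $(1,\frac12)$ | $(1.75,1.125)\mapsto(4.2,8.25)$ | $(0.3,0.6)\mapsto(0.15,0.3)$ |
| $(0.1,\frac15)$ | $(2.2,1.2)\mapsto(1.188,6.66)$ | $(0.04,0.2)\mapsto(0.002,0.012)$ |

**Part (i), sparse sketches.** Put $Y=\Pi^TU/\sqrt d$. It is a sum of independent centered matrices of norm $O(\zeta^{-1/2})$, and it has the same covariance as in the Gaussian case. Consider a symmetric matrix with a bounded number of blocks, each either deterministic or a fixed multiple of a submatrix of $Y$ or $Y^T$. It has $\sigma=O(1)$ and $v=O(d^{-1/2})$. Because $\zeta/\ln^4d\to\infty$, (U) shows that its spectrum is within $o(1)$ of its Gaussian counterpart, with probability $1-o(1)$. In particular, the singular values of $Y$ are bounded above and away from zero.

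Replacing $\Lambda_*$ by a step function with a fixed number of steps changes all the norms $\|\tilde Ax\|$ by an arbitrarily small relative amount. For step weights, summation by parts shows that the squared ratios $\|\tilde Ax\|^2/\|Ax\|^2$ are the Rayleigh quotients of
$$W=\sum_l\theta_l\,Y^T(I-P_l)Y.$$
Here the $\theta_l$ are finitely many nonzero constants. The matrix $P_l$ projects onto the span of an initial block $Y_l$ of columns of $Y$, which may be empty.

For real $\lambda$, form a symmetric block matrix $\mathcal L_\lambda$ as follows. Its first diagonal block is $\lambda I_d$. For each $l$ it has a further diagonal block
$$\operatorname{sgn}(\theta_l)\begin{pmatrix}I_r&Y_l\\Y_l^T&0\end{pmatrix},$$
coupled to the first block by $|\theta_l|^{1/2}(Y^T,0)$. These further blocks have bounded inverses, with top left corner $\operatorname{sgn}(\theta_l)(I-P_l)$. The Schur complement onto the first block is therefore $\lambda I-W$, and for a constant $K_1$,
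$$\|(\lambda I-W)^{-1}\|\le\|\mathcal L_\lambda^{-1}\|\le K_1\big(1+\|(\lambda I-W)^{-1}\|\big).$$

Let $\mathcal I$ be a fixed interval that contains $\operatorname{sp}W$ with probability $1-o(1)$ in the Gaussian case. Fix $\lambda$ at distance at least $\eta$ from $\mathcal I$. In the Gaussian case, $\|\mathcal L_\lambda^{-1}\|\le K_2:=K_1(1+1/\eta)$. By (U), in the sparse case $\|\mathcal L_\lambda^{-1}\|\le2K_2$, so $W$ has no eigenvalue closer than $1/(2K_2)$ to $\lambda$. Since $\|W\|=O(1)$, a union bound over a fixed finite grid of such $\lambda$ places $\operatorname{sp}W$ within $\eta$ of $\mathcal I$. This proves (i).

**Part (ii).** When $n/d\to\infty$, $\operatorname{cond}(G)\to1$ in probability. By Lemma 5.1, it suffices to show that $\sup_C\mathbb P[\operatorname{cond}(CT)\le\kappa]\to0$ for every $\kappa<\kappa_*$.

Suppose this fails along a sequence of matrices $C$ with $\|C\|=1$, and fix $\kappa_1\in(\kappa,\kappa_*)$. The singular values of $T/\sqrt d$ are bounded above and away from zero with probability $1-o(1)$, so $\operatorname{cond}(C)=O(1)$. By (3), for large $d$ some positive multiple $M$ of $(C^TC)^{-1}$ satisfies
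$$M\prec\mathsf{xx}^*\prec\kappa_1^2M.$$
By sign symmetry, the same holds for $EME$, for every diagonal sign matrix $E$. Averaging over $E$, it holds for the diagonal part $\Delta$ of $M$. Note that $\|\Delta\|\le\|\mathsf x\|^2=O(1)$.

Lemma 5.3(b) gives admissible $z^+>0$ and $z^-<0$ with
$$\lambda(z^+)=\kappa_1^2\,\lambda(z^-)=\kappa_1^2\,\Delta\mathbf 1.$$
Let $Z^\pm$ be their profiles. We have $1/Z^-\le1$, and (5) gives $1/Z^+\le1/Z^+(0)=O(1)$. So (6) yields $\Lambda_{Z^+}=\kappa_1^2\Lambda_{Z^-}+o(1)$ uniformly. Integrate against $\omega^2$ and apply Lemma 5.5:
$$\kappa_*^2\mu\le\mathcal F(Z^+)=\kappa_1^2\mathcal F(Z^-)+o(1)\le\kappa_1^2\mu+o(1).$$
This contradicts $\kappa_1<\kappa_*$. ∎

## 6 Proofs: The Size of the Gain

### 6.1 Proof of Theorem 2.2: The Gain from Nonlinearity

**Part (i).** Let $a=(1+c)^{-1/2}$ and $Z^\pm(s)=1/(1\pm a(1-s))$. Substituting in (4) gives the constants $\Lambda_{Z^\pm}=(\sqrt{1+c}\pm1)^2$. By Lemma 5.5,
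$$\kappa_{\rm lin}^2=\mathcal F(Z^+)/\mathcal F(Z^-)\ge\kappa_*^2.$$
Equality would force $f=f(1)Z^+$ and $g=g(1)Z^-$. At $s=0$ this gives $y_0^2=\kappa_{\rm lin}^2\frac{1-a}{1+a}=\kappa_{\rm lin}(c)$. But $y_0^2=\kappa_{\rm lin}(c+1)$ by definition, so the inequality is strict.

**Part (ii).** Put $w=1/y$, $w_0=1/y_0$, $w_*=1/\kappa_*$, and
$$\Psi=2(w+t)^2-(1+wt)^2.$$
Let a dot denote $(1+wt)\,y\,\frac d{dy}$. By (2),
$$(w+t)^{\boldsymbol\cdot}=(t-w)(2t^2+wt-1),\qquad(wt)^{\boldsymbol\cdot}=-2w(1-t^2)(t-w).$$
It follows that $\dot\Psi=4t(t-w)\Psi$. Initially $\Psi=c(1-w_0^2)^2$, so $\Psi$ stays positive. Combining this with (9) gives
$$\frac d{dw}\ln\frac{w^2\Psi}{t^2}=\frac{4(1+t^2)}{t(1+wt)}.$$
At $w=w_*$ we have $t=1$ and $\Psi=(1+w_*)^2$. Integrating from $w_*$ to $w_0$ yields the exact identity
$$c\,\kappa_*^2=\frac{(1+w_*)^2}{(1-w_0^2)^2}\exp\int_{w_*}^{w_0}\frac{4(1+t^2)}{t(1+wt)}\,dw.\tag{10}$$

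Now let $c\to0$. Then $w_0\to\bar w=\sqrt2-1$. Also $w_*\to0$, because (10) gives $c\kappa_*^2\ge1$. The condition $\Psi>0$ means
$$t>\bar t(w):=\frac{1-\sqrt2\,w}{\sqrt2-w},$$
so the integrand in (10) is uniformly bounded.

For $c=0$ the solution of (2) has $\Psi\equiv0$, so it equals $\bar t$. By continuous dependence on the initial data, $t\to\bar t$ pointwise on $(0,\bar w)$. By dominated convergence, the integral in (10) tends to
$$\int_0^{\bar w}\Big(\frac{2\sqrt2}{1-\sqrt2\,w}+\frac{4\sqrt2-8w}{1-w^2}\Big)dw=\ln\left[\frac{(1-\bar w^2)^4}{(1-\sqrt2\,\bar w)^2}\Big(\frac{1+\bar w}{1-\bar w}\Big)^{2\sqrt2}\right].$$
Finally, $1-\bar w^2=2\bar w$, $\ 1-\sqrt2\,\bar w=\bar w$ and $\frac{1+\bar w}{1-\bar w}=1+\sqrt2$. Hence $c\kappa_*^2\to4(1+\sqrt2)^{2\sqrt2}$.

**Part (iii).** Let
$$x=\ln y_0=\operatorname{artanh}\big((c+2)^{-1/2}\big)=c^{-1/2}-\tfrac23c^{-3/2}+O(c^{-5/2}).$$
While $|\ln t|$ and $\ln y$ are at most $3x$, equation (9) reads
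$$\frac{d\ln t}{d\ln y}=1+2\ln t\,\ln(ty)+O(x^3).$$
A first integration gives $\ln t=\ln y-2x+O(x^3)$, so $t$ reaches $1$ within this range. Substituting back,
$$0=\ln\kappa_*-2x+\int_x^{2x}4(u-2x)(u-x)\,du+O(x^4).$$
Therefore
$$\ln\kappa_*=2x+\tfrac23x^3+O(x^4)=2c^{-1/2}-\tfrac23c^{-3/2}+O(c^{-2}).$$
For bounded $\theta$, we have $\ln\kappa_{\rm lin}(c+\theta)=2c^{-1/2}-(\frac13+\theta)c^{-3/2}+O(c^{-5/2})$. Comparing the two expansions gives $\theta=\frac13+O(c^{-1/2})$. ∎

### 6.2 Proof of Theorem 2.3: Every Sketch Size

We return to numbering the rows of $T$ from the top.

**Part (i).** Put $m_i=r-i+1$ and $h_i=D_{ii}^2=\sqrt m\,m_i^{-3/2}$. The $h_i$ increase with $i$.

Rows $i,\dots,d$ of $T$ form the Bartlett factor $T_{\ge i}$ of an $m_i\times(d-i+1)$ Gaussian matrix, so $\mathbb E\|T_{\ge i}\|^2\le5m_i$. Summation by parts, with $h_0=0$, gives
$$\mathbb E\|DT\|^2\le\sum_i(h_i-h_{i-1})\,\mathbb E\|T_{\ge i}\|^2\le5\Big(h_dm+\sum_{i<d}h_i\Big)\le15.$$
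By Lemma 5.2, $\|DT\|$ is distributed as a Lipschitz function of independent Gaussians, with constant $\|D\|=m^{-1/2}$. So it exceeds $4+\sqrt{2\ln u}$ with probability at most $u^{-m}$.

The leading $i\times i$ block $T_i$ of $T$ has the singular values of an $r\times i$ Gaussian matrix. The bound of Chen and Dongarra [4], as stated in [11, Proposition A.3], implies
$$\mathbb P\big[\|T_i^{-1}\|>eu\sqrt r/m_i\big]\le\tfrac12u^{-m_i}.$$
For $i=1$, this follows from the Chernoff bound for $\chi_r^2$. These probabilities sum to at most $u^{-m}$.

The first $i$ columns of $T^{-1}$ have norm $\|T_i^{-1}\|$. Outside the failure events, with $h_{d+1}^{-1}=0$,
$$\|T^{-1}D^{-1}\|^2\le\sum_i(h_i^{-1}-h_{i+1}^{-1})\|T_i^{-1}\|^2\le e^2u^2r\Big(\frac1m+\frac3{2\sqrt m}\sum_{j>m}j^{-3/2}\Big)\le\frac{4e^2u^2r}m.$$

**Part (ii).** For $n\ge16d$, the standard Gaussian singular value bounds give $\mathbb P[\operatorname{cond}(G)>3]\le2e^{-n/32}$. Apply Lemma 5.1 with $b=3$, and fix an upper triangular $C$.

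The norm of $CT$ is at least its last diagonal entry. The norm of $(CT)^{-1}$ is at least the norm of its last column. Multiplying these bounds gives
$$\operatorname{cond}(CT)^2\ge1+\|T_{d-1}^{-1}(\xi+T_{dd}\,a)\|^2.$$
Here $a$ is a vector determined by $C$, and $\xi$ consists of the first $d-1$ entries of the last column of $T$.

The vector $\xi$ is standard Gaussian and independent of $T_{d-1}$ and $T_{dd}$. By Anderson's inequality, the right side is stochastically smallest when $a=0$. In that case it has the law of $1+\xi^TW^{-1}\xi$, where $W$ is a $(d-1)$-dimensional Wishart matrix with $r$ degrees of freedom. This is Hotelling's distribution, $1+\chi^2_{d-1}/\chi^2_{r-d+2}$. ∎

### 6.3 The Linear Benchmark

For completeness, we check that no linear embedding beats $\kappa_{\rm lin}(c)$ when $n/d\to\infty$. Take $A=G$, so that $\operatorname{cond}(A)\to1$, and condition on $\Pi$. Up to scale, the Gram matrix of $\Pi^TG$ is $\sum_{i\le r}a_ig_ig_i^T$, with independent Gaussian vectors $g_i$, weights $a_i\ge0$ and $\sum a_i=r$.

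With probability $1-o(1)$, its largest eigenvalue is at least $(1-o(1))\,d\max_i a_i$, and its smallest is at most $(1+o(1))r$. So bounded distortion requires $\max_i a_i=O(1)$. In that case Gaussian concentration puts both extreme eigenvalues within $o(d)$ of their means. The mean of the largest is convex and symmetric in the weights, and the mean of the smallest is concave and symmetric. Both are therefore optimized by equal weights, which give $\kappa_{\rm lin}(c)$.
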